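# Latent MDPs Are Exponentially Hard Only in Their Number of Transition Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent MDP, each episode is governed by one of $M$ hidden contexts. Without separation assumptions, published sample complexity bounds are exponential in $\min(M,H)$, where $H$ is the horizon. We show that the exponential cost comes from the number $K$ of distinct transition kernels, and that hidden rewards cost only a quasi-polynomial factor. Every latent MDP can be learned from $(SA)^{O(K)+\Lambda}e^{K^3\Lambda}$ episodes, where $\Lambda$ is polylogarithmic in $M$, $H$, the number of reward values, the inverse accuracy and the inverse failure probability. The linear dependence of the exponent of $SA$ on $K$ is optimal. We also show that $A^{\Omega(K^{1/3})}$ episodes are necessary at *constant* accuracy, even with two states per step. Together, these results show that latent MDPs are quasi-polynomially learnable exactly when $K$ is polylogarithmic.

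## 1 Introduction

An agent that serves a population rarely knows whom it is serving. Latent MDPs (LMDPs) model this by drawing one of $M$ hidden MDPs at the start of each episode. Kwon et al. (2021a) proved a lower bound exponential in $M$, and Kwon et al. (2024) gave an algorithm whose sample complexity has exponent $O(M)$.

These results treat all differences between contexts alike. However, a population may have thousands of tastes and only a few patterns of behavior. The lower bound gives each context its own transition kernel, so it says little about this case. The upper bounds do not help either: even with one shared kernel, the exponent obtained by Kwon et al. (2023) is $\min(2M-1,H)$.

Kausik et al. (2024) met a related issue in learning from human feedback. They observed that a hidden state driving the *rewards* need not be paid for in the *transitions*, which remain Markovian. Their guarantees concern hidden states that are determined by the history. We carry their idea to random contexts that can also affect the transitions, and ask:

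> *Which part of a hidden context makes learning exponentially hard? Does that hardness persist at constant accuracy?*

**Contributions:**

- **Paying separately for kernels and rewards.** Section 3 gives an algorithm for all LMDPs whose exponent of $SA$ is $O(K)$ plus a polylogarithmic term. It needs no separation, rank or reachability assumption.
- **A history-aware analysis of hidden dynamics.** We charge each discrepancy to the first step at which it appears. Along a path, this isolates at most $K$ steps, outside of which the dynamics can be separated from the rewards.
- **Hardness at constant accuracy.** Section 4 uses static contexts to simulate a combination lock with an evolving internal state. This gives a converse at every sufficiently small fixed accuracy.

### 1.1 Related Work

**Latent MDPs.** The closest work is Kwon et al. (2024), from which we take the loop that tests concatenations of earlier policies. The case $K=1$ is the reward-mixing MDP (Kwon et al., 2021b, 2023), whose analysis builds on moment matching (Chen and Moitra, 2019). Polynomial guarantees are known under separation (Chen et al., 2024) or revealing observations (Liu et al., 2022).

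**Partially observed reward states.** From Kausik et al. (2024) we take the separation of transitions from rewards. Their device of measuring an error only after earlier errors are controlled, and their view of a lock as an internal state, have parallels in Appendix D and Section 4. We use none of their theorems.

**Tools.** Complex-analytic extrapolation is familiar from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Lemma 2 uses a tangent sequence (de la Peña and Giné, 1999), and Lemma 3 uses isolation by subsampling (Valiant and Vazirani, 1986). Lemma 4 adapts the partial identifiers of Wigderson and Yehudayoff (2012). The decoy contexts in our lower bound adapt those of Kwon et al. (2021a).

## 2 Defining Latent MDPs with Few Kernels

### 2.1 The Model

There are $S$ states, $A$ actions and $H$ steps. Rewards lie in a known set of $Z$ values in $[-1,1]$.

**Definition 1.** An $(M,K)$-LMDP is a tuple $\theta=(w_m,T_m,R_m)_{m\le M}$ in which $w$ is a probability vector and at most $K$ of the kernels $T_m$ are distinct. Each episode draws a hidden context $m\sim w$. At step $h$, the next state and the reward are drawn independently from $T_{m,h}(\cdot\mid s_h,a_h)$ and $R_{m,h}(\cdot\mid s_h,a_h)$.

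The initial distribution counts as part of the kernel. The learner knows only the sizes, and $K=M$ allows every LMDP.

### 2.2 The Learning Objective

Policies may depend on the whole history, including rewards. A policy is *blind* if it ignores rewards. Let $\mathrm{TV}^\pi(\theta,\theta')$ be the total variation distance between the trajectory laws under $\pi$.

We seek a model $\hat\theta$ with $\sup_\pi\mathrm{TV}^\pi(\hat\theta,\theta_\star)\le\varepsilon$, where $\theta_\star$ is the truth. An optimal policy for $\hat\theta$ is then $4H\varepsilon$-optimal.

## 3 Learning by Splicing Paths

Given a blind policy $\pi$ and a recorded history up to $s_h$, the *continuation* starts at step $h$ and acts as $\pi$ would after that history. A *splice* runs a sequence of continuations, switching to each at its starting step. The parameters below are set in Appendix E.

**Algorithm 1 (Splice).**

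1. Replace each observed reward by a uniform one with probability $\varepsilon/(2H)$. Let $\mathcal C$ contain all $(M,K)$-LMDPs, and start with an empty library.
2. While some $\theta,\theta'\in\mathcal C$ and blind $\pi$ have $\mathrm{TV}^\pi(\theta,\theta')>8\varepsilon_1$:
   - Run $\pi$ once and add its $H$ continuations along this run to the library.
   - For every splice of at most $B$ library members, estimate its trajectory law within $\eta_{\rm fit}$. Remove from $\mathcal C$ each model farther than $\eta_{\rm fit}$ from the estimate.
3. Output any $\hat\theta\in\mathcal C$.

**Theorem 1 (Sample Complexity of Splice).** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1/2]$ and $\Lambda=\log_2^C(2HMZ/(\varepsilon\delta))$. For every $(M,K)$-LMDP, Algorithm 1 uses at most*
$$(SA)^{CK+\Lambda}\,e^{K^3\Lambda}$$
*episodes and, with probability at least $1-\delta$, achieves $\sup_\pi\mathrm{TV}^\pi(\hat\theta,\theta_\star)\le\varepsilon$.*

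**Challenges:** The proof must certify exponentially many paths from a small library. Three difficulties arise.

- Policies react to rewards, while splices do not (Appendix A).
- The library is only guaranteed to separate the *true* contexts. A competing model may contain contexts that it misses (Appendices B and C).
- Replacing a piece of a path changes the posterior over kernels (Appendix D).

**Remark 1 (Comparison to past results).** Theorem 1 replaces the exponent $O(M)$ of $SA$ in Kwon et al. (2024) by $O(K)+\Lambda$. For polylogarithmic $K$, it reduces the whole bound from exponential to quasi-polynomial. The term linear in $K$ is necessary, since $K$ contexts can force $\Omega(A^{K-1})$ episodes at accuracy $1/(4K)$ (Chen et al., 2024). When $K$ is close to $M$, the factor $e^{K^3\Lambda}$ can make the earlier bound preferable.

**Remark 2 (Polynomial bounds are impossible).** A standard parity example has $K=1$ and $M=2^d$. The context is $d$ uniform bits. At step $h\le d$, one secret action pays bit $h$ and the others pay a fair coin. A final step pays for guessing the parity. Unless all secret actions are played, the rewards are independent fair coins, so $\Omega(A^{\log_2M})$ episodes are needed.

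## 4 A Combination Lock at Constant Accuracy

In the lock of Kwon et al. (2021a), each digit consumes a decoy as heavy as the rewarding context. A lock of length $d$ is therefore worth only $O(1/d)$. This leaves open whether a fixed accuracy removes the exponential cost.

We instead use a hidden counter that correct actions advance at random. Its completion probability is a signed sum of exponentials, each of which static contexts can simulate. Suitable rates keep the total weight of the decoys bounded.

**Theorem 2 (Lower Bound).** *There is an absolute $\varepsilon_\star>0$ such that, for all $d,A\ge2$, the following holds. There is a family of LMDPs with $O(d^3)$ contexts, two states, horizon $10d^2+1$ and total reward in $\{0,1\}$ on which finding an $\varepsilon_\star$-optimal policy with probability $1/2$ requires at least*
$$\tfrac18\big(A/(28d)\big)^d-1$$
*episodes.*

Taking $d=\Theta(K^{1/3})$ and combining the two theorems gives a dichotomy.

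**Corollary 1.** *Fix $\varepsilon\le\varepsilon_\star$. Among LMDPs with $S,A,H,M,Z\le n$ and at most $K(n)\le n$ kernels, the minimax sample complexity of finding an $\varepsilon$-optimal policy is $\exp(\log^{O(1)}n)$ if and only if $K(n)\le\log^{O(1)}n$.*

## 5 Conclusions and Future Work

The exponential cost of an LMDP is governed by its number of kernels, at both constant and inverse-polynomial accuracy. For modeling, this suggests that adding preference types is statistically much cheaper than adding types of dynamics.

Our upper bound is statistical. The algorithm is not computationally efficient, and the constant $C$ is large. It remains open to reduce the factor $e^{K^3\Lambda}$, and to close the gap between the exponents $K^{1/3}$ and $K$ at constant accuracy.

## References

- F. Chen, C. Daskalakis, N. Golowich, A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920, 2024.
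- S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC, 2019.
- V. de la Peña, E. Giné. *Decoupling*. Springer, 1999.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- J. Garnett, D. Marshall. *Harmonic Measure*. Cambridge, 2005.
- C. Kausik, M. Mutti, A. Pacchiano, A. Tewari. A theoretical framework for partially-observed reward states in RLHF. arXiv:2402.03282, 2024.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. NeurIPS, 2021a.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Reinforcement learning in reward-mixing MDPs. NeurIPS, 2021b.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Reward-mixing MDPs with few latent contexts are learnable. ICML, 2023.
- J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.
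- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.
- Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.
- A. Wigderson, A. Yehudayoff. Population recovery and partial identification. FOCS, 2012.

---

## A Extrapolation Lemmas

**Notation.** By adding dummy steps, assume that $s_1$ is fixed and $H=2^\ell\ge2$. The letters $C,c$ denote absolute constants that may change between uses.

Let $\mathcal U=\mathcal U_\theta\sqcup\mathcal U_\star$ hold the contexts of a competitor $\theta$ and of $\theta_\star$, and let $N=2M$. Put $\sigma_u=w_u$ on $\mathcal U_\theta$ and $\sigma_u=-w_u$ on $\mathcal U_\star$.

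A *segment* $\tau$ on an interval $[a,b]$ is a sequence $(s_a,a_a,\dots,s_{b+1})$. A *path* is a segment on $[1,H]$. Write $T_u(\tau)$ for the product of its transition probabilities and $R_u^\tau$ for the law of its rewards.

An *experiment* $e$ is a family $(P_u^e)_{u\in\mathcal U}$ of product distributions on a finite space. Define
$$\Delta(e)=\Big\|\sum_u\sigma_uP^e_u\Big\|_1,\qquad d_e(u,v)=\sum_h\sum_y\Big(\sqrt{P^e_{u,h}(y)}-\sqrt{P^e_{v,h}(y)}\Big)^2.$$
Then $\sqrt{d_e}$ is a pseudometric, and $d_e$ is additive over products of experiments.

We use the two-constants theorem (Garnett and Marshall, 2005) in the following form. Let $F$ be a random polynomial with finitely many values and let $\varphi=\mathbb E|F|^\alpha$, so that $\log\varphi$ is subharmonic. Suppose $\varphi\le b$ on a bounded domain $\Omega$ and $\varphi\le bx$ on a segment $E$, where $x\le1$. Then $\varphi(z)\le bx^{\omega}$, where $\omega$ is the harmonic measure of $E$ in $\Omega\setminus E$ at $z$.

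### A.1 Deleting Blocks

**Lemma 1.** *Let $\|\sigma\|_1\le1$ and $0<\beta\le1/4$. Partition the coordinates of $e$ into blocks, and obtain $e'$ by deleting each block independently with probability $\beta^3/64$. Then $\Delta(e)\le N^2(\mathbb E\Delta(e'))^{1-2\beta}$.*

*Proof.* Let $\alpha=1-\beta$ and $s=\beta/16$. We first show that for $|z|\le s$ and $\lambda\ge0$,
$$|z+(1-z)\lambda|^\alpha\le1+\alpha\,\mathrm{Re}(1-z)(\lambda-1).\tag{1}$$
Put $x=\mathrm{Re}(1-z)(\lambda-1)\ge x_0:=-1-s$ and $\psi(x)=(1+\alpha x)^{2/\alpha}$. We have
$$|z+(1-z)\lambda|^2\le1+2x+\big(1+s^2/(1-s)^2\big)x^2.$$
Since $\psi''$ is increasing, so is $(\psi(x)-1-2x)/x^2$. It therefore suffices to compare the right side with $\psi$ at $x_0$, where the right side is at most $2.1s^2$. As $1+\alpha x_0\ge\beta/2$, we get $\sqrt{\psi(x_0)}\ge e^{-4/e}\beta/2\ge1.8s$. This proves (1).

By continuity, assume all probabilities are positive. Fix $v$, let $\lambda_{u,b}$ be the likelihood ratio of $u$ to $v$ on block $b$, and set
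$$F_v(z)=\sum_u\sigma_u\prod_b\big(z+(1-z)\lambda_{u,b}\big).$$
By (1), $\mathbb E_v|F_v|^\alpha\le N$ on $|z|\le s$. For $z\in[\beta^3/64,s]$, $F_v(z)$ is an average over deletions at rate $z$, so $\mathbb E_v|F_v(z)|\le\mathbb E\Delta(e')$. This slit has harmonic measure $1-\frac4\pi\arctan(\beta/2)\ge1-\beta$ at the origin. Hence
$$\mathbb E_v|F_v(0)|^\alpha\le N(\mathbb E\Delta(e'))^{1-2\beta}.$$
Finally,
$$\Delta(e)=\sum_v|\sigma_v|\,\mathbb E_v\frac{|\sum_u\sigma_uP_u^e|}{\sum_u|\sigma_u|P_u^e}\le\sum_v\mathbb E_v|F_v(0)|^\alpha,$$
because the ratio is at most $\min(1,|F_v(0)|/|\sigma_v|)$. ∎

### A.2 From Blind Policies to All Policies

**Lemma 2.** *Suppose every reward probability of $\theta_\star$ is at least $\gamma$, and $\mathrm{TV}^\pi(\theta,\theta_\star)\le x\le1$ for all blind $\pi$. Then $\mathrm{TV}^\pi(\theta,\theta_\star)\le3M^2x^{c/\log(2H/\gamma)}$ for all $\pi$.*

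*Proof.* We claim that there is an absolute $s>0$ such that, for i.i.d. nonnegative $\lambda,\lambda'$ of mean one,
$$\mathbb E|(1-z)\lambda+z\lambda'|^{1/2}\le1\quad\text{on }\Omega=\{z:\mathrm{dist}(z,[0,1])<s\}.\tag{2}$$
Let $v_0=\mathbb E\min(|\lambda-1|,|\lambda-1|^2)$. For $t\in[0,1]$, apply Jensen's inequality to the variable with the smaller coefficient. Since $\sqrt{1+y}\le1+y/2-\min(|y|,y^2)/12$, the left side of (2) at $t$ is at most $1-v_0/48$.

That left side equals $1+\mathbb E\varrho(y_z)$, where
$$y_z=(1-z)\lambda+z\lambda'-1,\qquad\varrho(y)=|1+y|^{1/2}-1-\mathrm{Re}(y)/2.$$
Let $|z-t|\le s\le1/2$ and $a=\max(|\lambda-1|,|\lambda'-1|)$. If $a\le1/4$, then $|\varrho(y_z)-\varrho(y_t)|\le Csa^2$, since $\varrho$ is smooth on $|y|\le1/2$ with zero gradient at $0$. Otherwise the difference is at most $\sqrt{2sa}+sa\le C\sqrt s\,a$. The expected difference is thus at most $C\sqrt s\,v_0$, which proves (2).

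Now run $\pi$ in a true context $m$, obtaining a path $\tau$ and rewards $y$. Given these, draw $Y\sim R_m^\tau$. With $\lambda_{u,h}$ the reward likelihood ratio of $u$ to $m$, set
$$F_m(z)=\sum_u\sigma_u\frac{T_u(\tau)}{T_m(\tau)}\prod_h\big((1-z)\lambda_{u,h}(Y_h)+z\lambda_{u,h}(y_h)\big).$$
Conditioning step by step and using (2) gives $\mathbb E|F_m|^{1/2}\le2M$ on $\Omega$.

For $0\le z\le z_0:=\gamma/H$, $F_m(z)$ averages over replacing each $Y_h$ by $y_h$ with probability $z$. Given $(\tau,y)$, the resulting vector has law at most $(1+z/\gamma)^HR_m^\tau\le eR_m^\tau$. Also, $\tau$ has the path law, in context $m$, of the blind policy that feeds $\pi$ rewards simulated from $R_m$. Hence $\mathbb E|F_m(z)|\le2ex$.

The segment $[0,z_0]$ has harmonic measure at least $c/\log(2/z_0)$ at $1$. To see this, average the Green function $g_\Omega(\cdot,t)$ over $t\in[0,z_0]$. The average is harmonic off the segment, vanishes on $\partial\Omega$, is at most $C\log(2/z_0)$, and is at least $c$ at $1$.

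Therefore $\mathbb E|F_m(1)|^{1/2}\le3Mx^{c/\log(2/z_0)}$. Writing $P_\theta,P_\star$ for the trajectory laws,
$$\mathrm{TV}^\pi=\sum_mw_m\mathbb E_m(1-P_\theta/P_\star)_+\le\sum_m\mathbb E|F_m(1)|^{1/2}.\qquad∎$$

## B Localizing Contexts

Let $L=\lceil\log_2N\rceil$, $t_1=\lceil32L(L+1)\ln N\rceil$ and $t=t_1+2L$. Fix $r>0$, and say that $e$ *separates* $u,v$ if $\sqrt{d_e(u,v)}>3Lr$.

In this appendix we are given a graph on $\mathcal U$ and $t$ families of experiments, called *batches*. Distinct nonadjacent vertices are *far*. We assume that **every batch separates every far pair** by one of its experiments. Let $\mathcal N(u,i)$ be the ball of radius $i$ in the graph.

A *design* is a product of experiments from distinct batches. A *test* is a function $v\mapsto P_v^e(E)$, for a design $e$ and an event $E$. Put $\mathsf B_e(u,i)=\{v:\sqrt{d_e(u,v)}\le ir\}$.

Under $v$, the maximum likelihood estimate equals $v'$ with probability at most $e^{-d_e(v,v')/2}$. Consider the event that it lies in $\mathsf B_e(u,i+\frac12)$. Changing the resulting test by at most $\zeta=Ne^{-r^2/8}$ gives a *cutoff* $\psi_{e,u,i}:\mathcal U\to[0,1]$, equal to $1$ on $\mathsf B_e(u,i)$ and to $0$ off $\mathsf B_e(u,i+1)$.

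A product of cutoffs using disjoint batches is within $t\zeta$ of a test. A function has *weight* at most $W$ if it is a linear combination of such products whose coefficients have $\ell_1$ norm at most $W$. Set
$$W=(2N+1)^{t_1},\qquad W'=(NW)^{L+1}.$$

**Lemma 3 (Partition of Unity).** *There are functions $\phi_j$, using only the first $t_1$ batches and of total weight at most $W$, such that $\sum_j\phi_j=1$ and no $\phi_j$ has a far pair in its support.*

*Proof.* Start from the function $1$ and split every current function using the next batch. Suppose its support $X$ contains $n>0$ far pairs.

For each such pair, choose a separating experiment. The two balls of radius $L$ about its endpoints are disjoint, so one contains at most $n/2$ far pairs of $X$. Select that endpoint. Let $Y$ be the set of selected points, and fix one such experiment $e_x$ for each $x\in Y$.

For $v\in Y$, let $a_i(v)=|\{x\in Y:v\in\mathsf B_{e_x}(x,i)\}|\in[1,N]$. Some $i<L$ has $a_{i+1}(v)\le2a_i(v)$, and some $j\le L$ has $2^j\le a_i(v)<2^{j+1}$.

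Draw $(i,j)$ uniformly, and keep each $x\in Y$ independently with probability $q=2^{-j-3}$. Let $\Psi$ be the sum of $\psi_{e_x,x,i}$ over the kept points. When $(i,j)$ suits $v$,
$$\Pr(\Psi(v)=1)\ge a_i(v)\,q\,\big(1-a_{i+1}(v)q\big)\ge1/16.$$
So for some outcome, $1-\Psi$ vanishes at an endpoint of at least $n/(16L(L+1))$ far pairs.

Multiply the current function by each kept cutoff and by $1-\Psi$. The pieces sum to the original, and the weight grows by a factor of at most $2N+1$. Each piece has at most $(1-\frac1{16L(L+1)})n$ far pairs in its support. After $t_1$ rounds none remain. ∎

**Lemma 4 (Mass Is Matched Locally).** *Let $\mu,\mu_\star$ be nonnegative measures on $\mathcal U$ with $|(\mu-\mu_\star)(\phi)|\le W$ for every $\phi$ of weight at most $W$. Then, for every $u$,*
$$\mu(u)\le W'\big(\mu_\star(\mathcal N(u,2L+2))+1\big).$$

*Proof.* Let $\nu_i(u)=\min(3/2)^j|\mathsf B_e(u,i+1)|$, where the minimum is over $0\le j\le2L$ and designs $e$ using batches $t_1+1,\dots,t_1+j$. The *level* of $u$ is the least $i\ge0$ with $\nu_i(u)\le2^i$. It is at most $L$. Let $e$ be a minimizer at this level. Since $(3/2)^j\le N$, it leaves a batch unused.

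We claim that any $v\in\mathsf B_e(u,1)$ far from $u$ has a lower level. Its existence forces $i\ge1$. Extend $e$ to $e'$ by an experiment from the next batch that separates $u,v$. The sets $\mathsf B_{e'}(u,i+1)$ and $\mathsf B_{e'}(v,i)$ are disjoint subsets of $\mathsf B_e(u,i+1)$. By minimality, the first holds at least two thirds of it. Hence $\nu_{i-1}(v)\le\nu_i(u)/2$, as claimed.

Let $\phi$ be $\psi_{e,u,0}$ times the sum of those $\phi_j$ whose supports meet $\mathcal N(u,1)$. Then $\phi$ has weight at most $W$ and $\phi(u)=1$. It is nonnegative on $\mathcal N(u,1)$ and vanishes off $\mathcal N(u,2)$. By the claim, it can be negative only at lower levels. Thus
$$\mu(u)\le W\big(\mu_\star(\mathcal N(u,2))+1\big)+W\sum_{v\in\mathcal N(u,2)\text{ of lower level}}\mu(v).$$
Induction on the level $i$ gives $\mu(u)\le(NW)^{i+1}\big(\mu_\star(\mathcal N(u,2i+2))+1\big)$. ∎

## C Bounding Reward Model Deviations

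Here $w$ is any nonnegative vector on $\mathcal U$ with total mass at most one, and $\sigma=\pm w$ as before.

Let $e$ have coordinates $1,\dots,H$, and let $e_I$ be its restriction to $I$. Suppose that for every interval $I$ and all $m,m'\in\mathcal U_\star$ we are given a *substitute*. This is an experiment $e'$ with $d_{e'}(m,m')\ge d_{e_I}(m,m')-1$, equal to $e_I$ when $|I|=1$.

**Proposition 1.** *For $\varepsilon_0\le1/2$, there are $B_0$ and $\eta_0\le1$, depending only on $(H,M,\varepsilon_0)$, with*
$$B_0,\ \log(1/\eta_0)\le\log_2^C(HM/\varepsilon_0),$$
*such that the following holds. If $\Delta\le\eta_0$ for every product of at most $B_0$ substitutes on disjoint intervals, then $\Delta(e)\le\varepsilon_0$.*

*Proof.* **Step 1: Reserving windows.** Set
$$G=\lceil(4L+6)t\ln(2tN^2)\rceil,\quad\beta=\frac1{4\ell+4},\quad p_0=\frac{\beta^3}{64},\quad\varepsilon'=\frac12\Big(\frac{\varepsilon_0}{N^{2\ell+2}}\Big)^2.$$
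Independently mark each dyadic interval with probability $p_0$ and give it a uniform label in $[G]$. The maximal marked intervals are *windows*. Let $O$ be the set of steps in no window, and write $d_O=d_{e_O}$. Applying Lemma 1 and Jensen's inequality at each of the $\ell+1$ levels gives
$$\Delta(e)\le N^{2\ell+2}\big(\mathbb E\Delta(e_O)\big)^{1/2}.\tag{3}$$

*Group* $g$ consists of the empty experiment and all substitutes for windows labeled $g$. Let
$$n=\big\lceil(G/p_0)\ln\big((\ell+1)(2H+1)GM^2/\varepsilon'\big)\big\rceil,\qquad\kappa=2n\ell.$$
We claim that, with probability at least $1-\varepsilon'$, every group contains for every $m,m'\in\mathcal U_\star$ an experiment $e'$ with
$$d_O(m,m')\le\kappa\big(d_{e'}(m,m')+4\big).\tag{4}$$

Fix $m,m',g$ and $b\in\{3,\dots,2H+3\}$. Call a dyadic interval $I$ *eligible* if $d_{e_I}(m,m')\ge b$ and no strict ancestor is marked. The probability that a given level has at least $n$ eligible intervals, none of them a window labeled $g$, is at most $e^{-np_0/G}$. A union bound excludes all these events with probability at least $1-\varepsilon'$.

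Let $b_g$ be the largest $d_{e_I}(m,m')$ over windows labeled $g$, or zero if there are none. Take $b=\lfloor b_g\rfloor+3$. Each level then has fewer than $n$ eligible intervals. If the root is not eligible, then $d_O(m,m')<b$. Otherwise, since a single step contributes at most $2$, each step of $O$ lies in a child $I$ of an eligible interval with $d_{e_I}(m,m')<b$. In both cases $d_O(m,m')\le2n\ell b$, which proves (4).

By (3), it suffices to show $\Delta(e_O)\le\varepsilon'$ whenever (4) holds. Fix such a marking.

**Step 2: Choosing parameters and the graph.** For a large constant $C_1$, set
$$\rho=\frac1{C_1\kappa L^4\ln(2H)},\qquad j_0=\lceil4096\ln(1/\rho)\rceil,$$
$$k=\big\lceil2\log_2(4tNWW')+2^{j_0+1}\log_2(N^4/\varepsilon')\big\rceil,$$
$$V=(2H)^{2k},\quad r^2=32k\ln(2H),\quad\eta_0=\frac{2^{-k}}{2WV},\quad B_0=t+2k.$$
Since $2^{j_0}=\rho^{-O(1)}$, these values obey the stated bounds. Also $t\zeta\le\eta_0$.

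Join $u,v$ by an edge if fewer than $G/(4L+6)$ groups contain an experiment separating them. Assign each group to a uniformly random batch. A given batch fails to separate a given far pair with probability at most $1/(2tN^2)$. So some assignment meets the assumption of Appendix B.

If $m,m'\in\mathcal U_\star$ are joined by a walk of at most $4L+6$ edges, some group separates none of those edges. The triangle inequality and (4) give
$$d_O(m,m')\le D:=\kappa\big((4L+6)^2(3Lr)^2+4\big).\tag{5}$$
Note that $D\ge k$ and $\rho D\le Ck/C_1$.

The windows are disjoint from each other and from $O$. So if $\phi$ has weight $\omega$, and $\Xi$ is a function of at most $2k$ coordinates in $O$ with $|\Xi|\le1$, then
$$\Big|\sum_v\sigma_v\phi(v)\,\mathbb E_v\Xi\Big|\le\omega(\eta_0+t\zeta)\le2\omega\eta_0.\tag{6}$$

**Step 3: Competing contexts stay near true ones.** Discard any $\phi_j$ that vanishes identically. For each remaining $\phi_j$, pick $u_j$ in its support. Let $m_j$ be a true context in $\mathcal N(u_j,2L+3)$ if one exists, and any true context otherwise. We claim that every $u$ in the support of $\phi_j$ satisfies
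$$w_u\,d_O(u,m_j)^k\le W'(CD)^k.\tag{7}$$

Write $m=m_j$ and $d=d_O(u,m)$. By (5), every true $m'\in\mathcal N(u,2L+2)$ has $d_O(m',m)\le D$. So we may assume that $u\in\mathcal U_\theta$ and $d>D$. With $0/0=0$, define
$$s_h=\frac{\sqrt{P_{u,h}}-\sqrt{P_{m,h}}}{\sqrt{P_{u,h}}+\sqrt{P_{m,h}}}\in[-1,1],\qquad X=\sum_{h\in O}(s_h-\mathbb E_ms_h).$$
Then $\mathbb E_uX=d$ and $\sum_h\mathbb E_ms_h^2\le d$. For $m'$ as above, Cauchy–Schwarz gives
$$|\mathbb E_{m'}X|\le\sqrt D(2\sqrt d+\sqrt D),\qquad\mathrm{Var}_{m'}X\le2d+2D.$$
The moment form of Bernstein's inequality bounds the $L^{2k}$ norm of $X-\mathbb E_{m'}X$ by $C(\sqrt{kd}+k)$. Hence $\mathbb E_{m'}X^{2k}\le(CdD)^k$, while $\mathbb E_uX^{2k}\ge d^{2k}$.

Let $\mu$ and $\mu_\star$ give mass $w_v\mathbb E_vX^{2k}$ to the contexts of $\mathcal U_\theta$ and $\mathcal U_\star$ respectively. Expanding $X^{2k}$ and using (6) verifies the hypothesis of Lemma 4, because $2V\eta_0\le1$. That lemma gives $w_ud^{2k}\le W'((CdD)^k+1)$, proving (7).

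**Step 4: Expanding locally.** Let $Q_u$ be the law of $e_O$ under $u$ after each coordinate is replaced by a blank with probability $1-\rho$. For a true context $m$, put $x=\rho\,d_O(u,m)$ and
$$Q(z)=\bigotimes_{h\in O}\big(Q_{m,h}+z(Q_{u,h}-Q_{m,h})\big).$$
For $a,b\ge0$,
$$|a+z(b-a)|\le a+\mathrm{Re}(z)(b-a)+\min\Big(2|z||b-a|,\frac{|z|^2(b-a)^2}{2a}\Big).$$
Considering $b\le4a$ and $b>4a$ separately bounds the minimum by $6(|z|+|z|^2)(\sqrt a-\sqrt b)^2$. Thus $\|Q(z)\|_1\le\exp(6(|z|+|z|^2)x)$.

Let $Q_{u|m}$ be the sum of the coefficients of $z^0,\dots,z^{k-1}$. If $x\le k/110$, Cauchy's estimate at radius $2$ bounds the sum of the remaining coefficients by $2^{1-k/2}$. Otherwise, the estimate at radius $k/(110x)$ gives $\|Q_{u|m}\|_1\le ke^k(110x/k)^k$. In both cases,
$$\|Q_u-Q_{u|m}\|_1\le2^{1-k/2}+(Cx/k)^k.\tag{8}$$

Now use the partition of unity:
$$\sum_u\sigma_uQ_u=\sum_{j,u}\sigma_u\phi_j(u)\big(Q_u-Q_{u|m_j}\big)+\sum_{j,u}\sigma_u\phi_j(u)Q_{u|m_j}.$$
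For large $C_1$, (7) and (8) bound the norm of the first sum by $W(2^{1-k/2}+NW'2^{-k})$.

Each $Q_{u|m_j}$ is a signed sum of at most $V$ laws. Each of these is obtained from fewer than $k$ coordinates of $P_u^{e_O}$ by a channel that does not depend on $u$. So (6) bounds the norm of the second sum by $2WV\eta_0=2^{-k}$. Altogether,
$$\Big\|\sum_u\sigma_uQ_u\Big\|_1\le4NWW'2^{-k/2}\le(\varepsilon'/N^4)^{2^{j_0}}.$$

Finally, apply Lemma 1 a total of $j_0$ times, with singleton blocks and $\beta=1/4$. Each coordinate survives with probability at most $\rho$, so
$$\Delta(e_O)\le N^4\Big\|\sum_u\sigma_uQ_u\Big\|_1^{2^{-j_0}}\le\varepsilon'.\qquad∎$$

## D Bounding Transition Model Deviations

We return to the original mixture weights. Fix a true context $m_0$ and a path $\tau$ with $T_{m_0}(\tau)>0$. For an interval $I$, write $f_I(u)=T_u(\tau_I)/T_{m_0}(\tau_I)$, and let $f=f_{[1,H]}$. Given $\Gamma\ge1$, call $(m_0,\tau)$ *typical* if $f_I(u)\le\Gamma$ for all $I$ and all $u\in\mathcal U$.

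Suppose that for every $I$ and all $m,m'\in\mathcal U_\star$ we have a *copy* of $\tau_I$. This is a segment on $I$, possible under $m_0$, with three properties:

- Its first state, first action and last state agree with those of $\tau_I$.
- Its reward distance $d(m,m')$ is within $1/H$ of that of $\tau_I$.
- Its ratio vector $g(u)=T_u/T_{m_0}$ is within $\eta$ of $f_I$ on $\mathcal U_\star$.

Copies of single steps are exact. Nothing is assumed about $g$ on $\mathcal U_\theta$.

A *chain* is a concatenation of at most $B=2B_0+3K+3$ copies that covers an initial interval. For a chain or path $\tau'$, let
$$\mathrm{err}(\tau')=\Big\|\sum_u\sigma_u\frac{T_u(\tau')}{T_{m_0}(\tau')}R_u^{\tau'}\Big\|_1.$$

**Proposition 2.** *There is an $\eta$, depending only on the parameters, with $\log(1/\eta)=O(K\log H+\log(MB\Gamma/\eta_0))$, such that the following holds. If $(m_0,\tau)$ is typical and every chain has $\mathrm{err}\le\eta$, then $\mathrm{err}(\tau)\le2\Gamma\varepsilon_0$.*

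*Proof.* Set
$$\beta=\frac{\eta_0}{12MH\Gamma},\qquad\xi=3B\Gamma^2\eta,\qquad\xi_1=(2H+2)^{K+1}\Gamma\sqrt{2\Gamma K\xi}.$$
Choose $\eta$ so that $\eta+2\xi+\xi_1\le\eta_0/2$ and $K\xi<2^{-K-6}\beta^3/\Gamma$.

Products of vectors are entrywise. Write $\langle g\rangle=\sum_{u\in\mathcal U_\theta}w_ug(u)$, and define $\langle g\rangle_\star$ likewise. A chain on $[1,h]$ with ratio vector $g$ satisfies
$$|g-f_{[1,h]}|\le\Gamma\big((1+\eta\Gamma)^B-1\big)\le2B\Gamma^2\eta\quad\text{on }\mathcal U_\star.$$
Comparing total masses therefore gives
$$\big|\langle g\rangle-\langle f_{[1,h]}\rangle_\star\big|\le\xi.\tag{9}$$

**Step 1: There is room for only $K$ discrepancies.** Suppose that $K+1$ disjoint intervals can each be filled in two ways, with vectors $g_j$ and $g_j'$. Suppose the rest of an initial interval has a fixed filling $g_0$, and that all $2^{K+1}$ choices are chains. On $\mathcal U_\theta$, with $0/0=0$, set
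$$\mu=w\,g_0\prod_j\frac{g_j+g_j'}2,\qquad\chi_j=\frac{g_j'-g_j}{g_j'+g_j}.$$
For $i\ne j$, $\mu(\chi_i\chi_j)$ is an average of the values $\pm\langle g\rangle$ of these chains, with equally many signs of each kind. By (9), its magnitude is at most $\xi$.

Each $\chi_j(u)$ depends only on the kernel of $u$. The Gram matrix of these $K+1$ functions is therefore singular, and Gershgorin's theorem gives
$$\mu(\chi_j^2)\le K\xi\quad\text{for some }j.\tag{10}$$
Since $\mu$ has mass at most $2\Gamma$, Cauchy–Schwarz yields
$$\Big\langle g_0\prod_j|g_j'-g_j|\Big\rangle\le2^{K+1}\sqrt{2\Gamma K\xi}.\tag{11}$$

**Step 2: The path has the right total probability.** Fix one copy vector $g_I$ for each interval, with empty intervals contributing $1$. Telescoping gives
$$f_{[a,H]}=g_{[a,H]}+\sum_{b=a+1}^H\big(g_{[a,b-1]}f_{\{b\}}-g_{[a,b]}\big)f_{[b+1,H]}.$$
Apply this to $f$, and repeatedly to the last factor, until a term has $K+1$ differences or no $f$-tail. There are at most $(H+1)^{K+1}$ terms.

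- The term $g_{[1,H]}$ has value within $\xi$ of $\langle f\rangle_\star$.
- A term with $1\le j\le K$ differences has magnitude at most $2^j\xi$, by (9).
- A term with $K+1$ differences is bounded by $\Gamma$ times the right side of (11).

Hence
$$|\langle f\rangle-\langle f\rangle_\star|\le\xi_1.\tag{12}$$

**Step 3: Charging first violations.** Call $u\in\mathcal U_\theta$ *live* if $w_uf(u)\ge\beta$. Call $I$ *bad* if some copy on $I$ has
$$\big|\ln\big(g(u)/f_I(u)\big)\big|>\beta(|I|-1)$$
for some live $u$. Singletons are never bad.

Set $b_0=0$. Successively choose a bad interval $[a_j,b_j]$ lying after $b_{j-1}$ with the smallest right endpoint. We claim that at most $K$ intervals are chosen.

Otherwise, apply Step 1 to the first $K+1$. Fill the gaps with copies, let $g_j$ be the offending copy, and let $g_j'=g_{[a_j,b_j-1]}f_{\{b_j\}}$. By minimality, neither the gaps nor the intervals $[a_j,b_j-1]$ are bad. Every live $u$ thus has
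$$\mu(u)\ge2^{-K-1}e^{-\beta H}w_uf_{[1,b_{K+1}]}(u)\ge2^{-K-2}\beta/\Gamma.$$
A live witness for interval $j$ has $|\ln(g_j/g_j')|>\beta$, so $|\chi_j|\ge\tanh(\beta/2)\ge\beta/3$ there. Thus $\mu(\chi_j^2)>K\xi$ for every $j$, contradicting (10).

The set $\mathcal X=\{b_1,b_2,\dots\}$ therefore has at most $K$ steps, and it meets every bad interval.

**Step 4: Separating rewards from transitions.** Consider a chain on $[1,H]$ in which each step of $\mathcal X$ is its own piece, and let $g$ be its ratio vector. On live contexts, $|g-f|\le2\beta Hf$. By (9) and (12), the remaining contexts of $\theta$ have total $wg$-mass at most $M\beta+\xi+\xi_1+2\beta H\Gamma$. Consequently,
$$\sum_{u\in\mathcal U}w_u|g(u)-f(u)|\le4\beta H\Gamma+2M\beta+2\xi+\xi_1\le\eta_0-\eta.$$
So every such chain $\tau'$ satisfies
$$\Big\|\sum_u\sigma_uf(u)R_u^{\tau'}\Big\|_1\le\eta_0.\tag{13}$$
The weights in (13) no longer depend on the chain.

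Apply Proposition 1 to the rewards of $\tau$, with weights $w_uf(u)/(2\Gamma)$. To form the substitute for $(I,m,m')$, cut $I$ around the steps of $\mathcal X$ and concatenate the copies for $(m,m')$. This loses at most $1$ in $d(m,m')$.

Any $B_0$ substitutes on disjoint intervals extend to a chain of the above kind with at most $2B_0+2K+1$ pieces. So (13) verifies the hypothesis of Proposition 1, and $\mathrm{err}(\tau)\le2\Gamma\varepsilon_0$. ∎

## E Putting It All Together

*Proof of Theorem 1.* Replacing both by their minimum, assume $\varepsilon=\delta$. The reward noise changes any trajectory law by at most $\varepsilon/2$. So let $\theta_\star$ denote the noisy model, for which $\gamma=\varepsilon/(2HZ)$.

Choose $\varepsilon_1\le1/8$ so that Lemma 2 with $x=8\varepsilon_1$ gives $\varepsilon/2$. Then $\log(1/\varepsilon_1)=O(\log^2(HMZ/\varepsilon))$. Set
$$\Gamma=2MH^2/\varepsilon_1,\qquad\varepsilon_0=\varepsilon_1/(2M\Gamma),$$
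and take $B,\eta$ from Proposition 2.

**Keys.** These are used only in the analysis. For true contexts $m_0,m,m'$, the *key* of a segment possible under $m_0$ records:

- those three contexts and the segment's interval;
- its first state, first action and last state;
- its distance $d(m,m')$, rounded down to a multiple of $1/H$;
- its ratios $T_u/T_{m_0}$ for true $u$, rounded down to multiples of $\eta$.

We consider only ratios up to $\Gamma$. Since there are at most $K$ kernels, the number of keys is at most
$$n_{\rm key}=3H^4S^2AM^3(2\Gamma/\eta)^K.$$
Segments with the same key are copies of each other. Put
$$p=\varepsilon_1/n_{\rm key},\qquad\eta_{\rm fit}=\frac{\eta\,p^B}{4(n_{\rm key}+1)^B}.$$
A key is *covered* if some library continuation, started at the key's first step and state, produces it with probability at least $p$ under $T_{m_0}$.

Suppose all estimates so far are accurate. Then $\theta_\star\in\mathcal C$, and each $\theta\in\mathcal C$ is within $2\eta_{\rm fit}$ of $\theta_\star$ on every splice.

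**Covered paths are certified.** Fix $\theta\in\mathcal C$. For each covered key, independently draw a segment from its covering continuation, conditioned on producing that key.

Take at most $B$ covered keys with a common $m_0$ that fit end to end from $s_1$. The law of their concatenation is at most $p^{-B}$ times the corresponding law of the associated splice in context $m_0$. Its expected $\mathrm{err}$ is therefore at most $4\eta_{\rm fit}p^{-B}$.

There are at most $(n_{\rm key}+1)^B$ such sequences. So for some realization, all have $\mathrm{err}\le\eta$. By Proposition 2, every typical $(m_0,\tau)$ whose keys are all covered has $\mathrm{err}(\tau)\le\varepsilon_1/M$.

**Each iteration makes progress.** If the loop chooses $\pi$, some $\theta\in\mathcal C$ has $\mathrm{TV}^\pi(\theta,\theta_\star)>4\varepsilon_1$. Draw $(m_0,\tau)$ by running $\pi$ in $\theta_\star$.

Since $\mathbb Ef_I(u)\le1$, the pair is atypical with probability at most $\varepsilon_1$. Since $P_\star\ge w_{m_0}P_{m_0}$, certified pairs contribute at most $M\cdot\varepsilon_1/M$ to $\mathrm{TV}^\pi=\mathbb E_\star(1-P_\theta/P_\star)_+$. So with probability at least $2\varepsilon_1$, the pair has an uncovered key.

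With probability at least $1-n_{\rm key}p=1-\varepsilon_1$, each of its keys had conditional probability at least $p$ given $m_0$ and the preceding history. The added continuations cover all such keys. Thus each iteration covers a new key with probability at least $\varepsilon_1$.

The expected number of iterations begun with accurate estimates is at most $n_{\rm key}/\varepsilon_1$. Cap the loop at $n_{\rm it}=\lceil2n_{\rm key}/(\varepsilon_1\varepsilon)\rceil$ iterations. By Markov's inequality, this adds failure probability at most $\varepsilon/2$. On normal termination, Lemma 2 gives the required accuracy.

**Counting episodes.** For a class of $n$ distributions, the minimum-distance estimate from $O(\log(n/\delta')/a^2)$ samples has total variation error at most three times the best in the class plus $a$, with probability $1-\delta'$ (Devroye and Lugosi, 2001).

Rounding parameters gives an $\eta_{\rm fit}/6$-net of the models, valid for all policies, with logarithmic size
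$$O\big(MHSA(S+Z)\log(MHSZ/\eta_{\rm fit})\big).$$
There are at most $n_{\rm it}(Hn_{\rm it}+1)^B$ estimates. Making all of them accurate with probability $1-\varepsilon/2$ therefore takes at most $(Zn_{\rm key}/(\varepsilon_1\varepsilon))^{O(B)}$ episodes.

For some $\Lambda_0=\log^{O(1)}(HMZ/\varepsilon)$, we have $B=O(K+\Lambda_0)$ and $n_{\rm key}\le S^2A\,e^{O(K^2\Lambda_0)}$. The stated bound follows. ∎

## F Proof of the Lower Bound

*Proof of Theorem 2.* Let $n=10d^2$ and $\mathcal I=\{2,3\}\cup\{1^2,\dots,d^2\}$, and write $q_\lambda=\lambda/(2d^2)$.

**The counter.** For $\lambda\in\mathcal I$, let $G_\lambda\ge1$ be independent geometric variables with success probabilities $q_\lambda$. Set $F(j)=\Pr(\sum_\lambda G_\lambda\le j)$. Then $F(j)=0$ for $j<d$. Since
$$\mathbb E\sum_\lambda G_\lambda\le2d^2(\pi^2/6+5/6)\le n/2,$$
we also have $F(n)\ge1/2$.

Partial fractions in the generating function $\frac1{1-z}\prod_\lambda\frac{q_\lambda z}{1-(1-q_\lambda)z}$ give
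$$F(j)=\sum_{\lambda\in\mathcal I\cup\{0\}}c_\lambda(1-q_\lambda)^j,\qquad c_0=1,\quad c_\lambda=-\prod_{\mu\in\mathcal I\setminus\{\lambda\}}\frac\mu{\mu-\lambda}.$$
For $1\le i\le d$,
$$|c_{i^2}|=\frac{2(d!)^2}{(d-i)!(d+i)!}\cdot\frac6{|i^2-2||i^2-3|}=O(i^{-4}).$$
The products defining $c_2$ and $c_3$ converge as $d\to\infty$. Hence, for an absolute constant $C_0$,
$$W_0:=\sum_\lambda|c_\lambda|(1+nq_\lambda)=\sum_\lambda|c_\lambda|(1+5\lambda)\le C_0.$$

**The LMDP.** Draw secret actions $a_1^\star,\dots,a_n^\star$ uniformly, and let $x_h=\mathbf 1\{a_h=a_h^\star\}$. The states are an initial *active* state and an absorbing sink. For each $\lambda\in\mathcal I\cup\{0\}$, include these contexts:

- One *leader*, of weight $|c_\lambda|/W_0$. It stays active at step $h$ with probability $1-q_\lambda x_h$.
- For each $t\le n$, a *decoy* of weight $|c_\lambda|q_\lambda/W_0$. It stays active before step $t$, survives step $t$ exactly when $x_t=1$, and then follows the leader's transitions.

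The only reward comes at step $n+1$. An active leader pays $\mathbf 1\{c_\lambda>0\}$. In every other case the reward is a fair bit.

At step $h$, decoy $h$ exactly replaces the active mass lost by the leader and the earlier decoys. The probability of being active after step $h$ is therefore
$$\sum_\lambda|c_\lambda|\big(1+(n-h)q_\lambda\big)/W_0,$$
whatever the actions are.

After fixing its randomness, a policy amounts to the action sequence it plays while active. If this sequence has $j$ correct actions, its value is $1/2+F(j)/(2W_0)$. For $j<d$, its whole trajectory law equals that of the model in which the last reward is always a fair bit. This law does not depend on the secret.

**The learner.** Set $\varepsilon_\star=1/(8C_0)$. An $\varepsilon_\star$-optimal policy has $\mathbb EF(j)\ge1/4$, so it uses at least $d$ correct actions with probability at least $1/4$.

Suppose a learner succeeds with probability $1/2$ after $n'$ episodes, and run its output once more. With probability at least $1/8$, one of these $n'+1$ sequences has at least $d$ correct actions. Until the first such sequence, the interaction can be coupled with one that is independent of the secret. Hence
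$$\frac18\le(n'+1)\binom ndA^{-d}\le(n'+1)\Big(\frac{28d}A\Big)^d.\qquad∎$$
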